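# Adaptive dual averaging on smooth non-convex losses: divergence with exact gradients and convergence under definability

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaGrad and dual averaging each converge on smooth non-convex losses with bounded stochastic gradients. We show that their combination can fail. For the dual averaging form of AdaGrad, and likewise for MADGRAD, we construct a coercive, real-analytic function on the plane with bounded derivatives on which the loss tends to infinity and the gradient stays bounded away from zero. This happens with exact gradients, for every learning rate and starting point in a prescribed bounded range, and it persists under small gradient errors. We then show that the failure disappears for losses definable in an o-minimal structure. Assume that the loss is also smooth and bounded below, that stochastic gradients are unbiased and bounded, and that the second-moment accumulator has a positive offset and non-degenerate increments. With bounded weights, adaptive dual averaging then obeys the standard stationarity bound for stochastic gradient descent, with a loss-dependent constant and no assumption on the iterates. If the effective step sizes are square-summable but not summable, the gradient at the last iterate tends to zero almost surely.

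## 1. Introduction

Dual averaging (DA) [1,2] computes each iterate from the starting point and the sum of all past gradients. Adaptive methods rescale steps by accumulated gradient magnitudes. The two ideas are combined in the DA form of AdaGrad [3] and in MADGRAD [4], whose guarantees are for convex problems.

DMAdam [5] pursues the same combination for deep networks. It is analyzed for smooth, lower-bounded losses with bounded stochastic gradients. However, it divides its gradient accumulator by $\sqrt{k+1}$ at every step, so it effectively retains only the last few gradients. This leaves open the question behind it: does adaptive dual averaging itself converge under those assumptions?

Each ingredient converges separately. This is known for the usual incremental form of AdaGrad [6,7]. For DA with a predetermined scaling, Jelassi and Defazio [8] gave an analysis under a boundedness assumption, which Liu, Saad, Kotłowski and Orabona [9] removed. The latter is the closest earlier work. It also treats an AdaGrad-type scaling, with a bound that depends on the size of the iterates.

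Our contributions are as follows.

- **Divergence.** Adaptive DA can drive a smooth coercive loss to infinity with exact gradients (Theorem 1). The result covers scalar and coordinatewise scaling, momentum, and all non-summable weight schedules that are sufficiently small.
- **The threshold exponent.** Divergence occurs whenever the scaling accumulates $|g|^r$ with $r>1$. For $r=1$, the basic method with exact gradients and small weights is a descent method (Theorem 2).
- **Convergence on definable losses.** Under the assumptions of Section 4, which include definability, we prove minimum, uniform and non-ergodic convergence without assuming bounded iterates (Theorems 3 and 4). The non-degeneracy assumption is guaranteed by DMAdam's device of adding $\epsilon$ to the second moment at every step.

Earlier negative results concern different phenomena. The counterexamples for Adam in [10,11] use time-varying or stochastic gradients. In the AdaGrad example of [12], the iterates fail to converge but the loss decreases. Definability is an established tool in stochastic optimization, typically used together with bounded iterates [13]. Here we use it to control the iterates at infinity.

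## 2. Preliminaries

### 2.1. Notation

The norm $\|\cdot\|$ is Euclidean, and products, quotients and powers of vectors are coordinatewise. For $r\ge1$ and $\epsilon\ge0$, the map $q$ has one of the two forms
$$q_j(g)=|g_j|^r+\epsilon\quad\text{(diagonal)},\qquad q_j(g)=\|g\|^r+\epsilon\quad\text{(scalar)}.$$

### 2.2. Adaptive dual averaging algorithm

**Algorithm 1** Adaptive dual averaging

**Require:** $p\in(0,1)$, $\lambda_k>0$, $\beta\in[0,1)$, $\delta_1,\delta_2\ge0$
**Ensure:** $x^1=z^1\in\mathbb R^d$, $m^0=v^0=0$

1. **for** $k=1,2,\dots$ **do**
2. &emsp; obtain an estimate $g^k$ of $\nabla f(x^k)$
3. &emsp; $m^k=m^{k-1}+\lambda_kg^k$, $\quad v^k=v^{k-1}+\lambda_kq(g^k)$
4. &emsp; $z^{k+1}=x^1-m^k/b^k$, where $b^k=(\delta_1+v^k)^p+\delta_2$
5. &emsp; $x^{k+1}=\beta x^k+(1-\beta)z^{k+1}$
6. **end for**

With $r=2$, $\epsilon=0$ and learning rate $\alpha$, two standard methods are special cases:

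- **AdaGrad-DA** [3]: $p=1/2$, $\lambda_k=\alpha^2$ and $\beta=0$.
- **MADGRAD** [4]: $p=1/3$ and $\lambda_k=\alpha\sqrt k$.

Write $s_k=\sum_{i\le k}\lambda_i$, and call $\eta_k=\lambda_k(1+s_k)^{-p}$ the effective step size. With $b^0$ defined as in line 4, the updates give, whenever the denominators are positive,
$$z^{k+1}-z^k=-\frac{\lambda_kg^k}{b^k}-\frac{b^k-b^{k-1}}{b^k}\,(z^k-x^1),\tag{1}$$
$$x^k-z^k=-\sum_{i<k}\beta^{k-i}(z^{i+1}-z^i).\tag{2}$$

## 3. Divergence trajectories

### 3.1. Climbing barriers

The last term of (1) pulls the iterate toward $x^1$ with a strength of order $|g^k|^r$. For $r>1$ it dominates the gradient term on a steep slope, so the method can move uphill. We show that it can cross a thin barrier of any height while its state changes by an amount independent of that height. Placing such barriers along a downhill ray makes the loss coercive, while the trajectory barely changes.

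**Theorem 1.** *Fix $p\in(0,1)$, $r>1$, $\epsilon\ge0$, $\bar\beta\in[0,1)$ and either form of $q$. There are constants $\kappa,c>0$ and a real-analytic function $f:\mathbb R^2\to\mathbb R$, with $f(x)\ge1+\|x\|$ and bounded derivatives of every positive order, with the following property. Suppose that $\beta\le\bar\beta$, $\max\{\delta_1,\delta_2,\|x^1\|\}\le\kappa$ and $s_k\to\infty$, and that for all $k$,*
$$\lambda_k\le\kappa\max\{1,s_k\},\qquad\|g^k-\nabla f(x^k)\|\le\kappa.\tag{3}$$
*Then for every $k\ge1$,*
$$f(x^k)\ge c\,s_k^{1-p},\qquad\partial_1f(x^k)\le-\tfrac14,\qquad\partial_2f(x^k)\le-\tfrac14.\tag{4}$$

**Proof.** See Appendix B.1. □

The function is fixed before the weights are chosen, so lowering the learning rate does not help.

**Corollary 1.** *Let $L,H>0$ and $\bar\beta<1$. For each of AdaGrad-DA and MADGRAD there is a coercive, Lipschitz, $L$-smooth function on $\mathbb R^2$ with the following property. With exact gradients, for all $\alpha\in(0,H]$, $\delta_1,\delta_2\in[0,H]$, $\|x^1\|\le H$ and $\beta\le\bar\beta$, every iterate has $\|\nabla f(x^k)\|\ge1/4$. Moreover, for some $c>0$,*
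$$f(x^k)\ge c\,\alpha\sqrt k\quad\text{(AdaGrad-DA)},\qquad f(x^k)\ge c\,\alpha^{2/3}k\quad\text{(MADGRAD)}.$$

**Proof.** See Appendix B.2. □

### 3.2. The threshold exponent

The condition $r>1$ cannot be weakened to $r\ge1$.

**Theorem 2.** *Let $f$ be $L$-smooth and bounded below. Run Algorithm 1 with exact gradients, $r=1$, $\epsilon=\beta=0$, $\delta_1>0$ and $\lambda_k\le(1-p)\delta_1^p/(4L)$. Then $f(x^k)$ is non-increasing and $\sum_k\eta_k\|\nabla f(x^k)\|^2<\infty$.*

**Proof.** See Appendix B.3. □

## 4. Convergence analysis on definable losses

We first list the assumptions. Theorem 3 then gives minimum and uniform convergence, and Theorem 4 gives non-ergodic convergence. Let $\mathcal F^k$ denote the history before $g^k$ is drawn.

**Assumption 1.** $\mathbb E[g^k\mid\mathcal F^k]=\nabla f(x^k)$ and $\|g^k\|\le G$ a.s., and $f$ is $G$-Lipschitz.

**Assumption 2.** The function $f$ is $L$-smooth and $f^*=\inf f>-\infty$.

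**Assumption 3.** There is $\nu>0$ such that $\mathbb E[q_j(g^k)\mid\mathcal F^k]\ge\nu$ a.s. for all $j$ and $k$.

**Assumption 4.** The function $f$ is definable in an o-minimal expansion of the real field.

Assumptions 1 and 2 are essentially those of [5]. Assumption 3 holds whenever $\epsilon>0$. For $\epsilon=0$, it holds when the conditional noise variance is bounded below in every coordinate. Assumption 4 covers semialgebraic functions. It also covers finite-sample losses built from arithmetic operations, $\exp$ and $\log$ [14], such as those of sigmoid, tanh and softplus networks.

The exact-gradient runs in Theorem 1 satisfy Assumptions 1–3. Hence Assumption 4 cannot be dropped from either theorem below.

### 4.1. Minimum convergence and uniform convergence

**Theorem 3.** *Suppose that Assumptions 1–4 hold, $\delta_1>0$, and $\lambda_k\le A$ for all $k$. Then for every $K\ge1$,*
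$$\sum_{k=1}^K\eta_k\,\mathbb E\|\nabla f(x^k)\|^2\le C\Big(1+\sum_{k=1}^K\eta_k^2\Big).\tag{5}$$
*The constant $C$ depends on $f$, $x^1$, $G$, $\nu$ and the fixed parameters of the algorithm. It does not depend on $K$, and it depends on the weights only through $A$.*

**Proof.** See Appendix B.4. □

Inequality (5) has the form of the classical bound for stochastic gradient descent [15]. Under the hypotheses of the theorem it gives the following rates.

- For AdaGrad-DA, $\eta_k\asymp k^{-1/2}$. With $\tau$ uniform on $\{1,\dots,K\}$, both $\min_{k\le K}\mathbb E\|\nabla f(x^k)\|^2$ and $\mathbb E\|\nabla f(x^\tau)\|^2$ are $\mathcal O(\ln K/\sqrt K)$. This is the rate stated for DMAdam in [5].
- For MADGRAD run for $K$ steps with $\alpha=K^{-3/4}$, we have $\eta_k=\mathcal O(K^{-1/2})$ and $\sum_{k\le K}\eta_k\asymp\sqrt K$. Thus $\min_{k\le K}\mathbb E\|\nabla f(x^k)\|^2=\mathcal O(1/\sqrt K)$.

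### 4.2. Non-ergodic convergence

**Theorem 4.** *In the setting of Theorem 3, suppose that $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$. Then*
$$\lim_{k\to\infty}\|\nabla f(x^k)\|=0\ \text{ a.s.},\qquad\lim_{k\to\infty}\mathbb E\|\nabla f(x^k)\|=0.$$

**Proof.** See Appendix B.5. □

For example, one may take $p=1/2$ and $\lambda_k=k^{-a}$ with $0<a<1$. The schedule $\eta_k\asymp k^{-1/2}$ is not covered.

## 5. Conclusion

Smoothness, coercivity and bounded gradients do not guarantee convergence of adaptive dual averaging, even without noise. Under Assumptions 1–3, definability restores the guarantees of stochastic gradient descent. Theorem 1 does not apply to DMAdam itself, whose accumulator is discounted. We have not determined whether Assumption 3 can be removed from Theorem 3.

## Appendix A. Auxiliary lemmas

### A.1. A barrier that the continuous dynamics crosses

Let $d=2$ and $r>1$. Put $\mathbf 1=(1,1)$, and define $q_0$ by $q(-\mathbf 1)=q_0\mathbf 1$. Set
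$$h(g)=(g,q(g)),\qquad Z(m,v)=-m/v^p,\qquad Y_*=h(-\mathbf 1),\qquad x_*=Z(Y_*)=q_0^{-p}\mathbf 1.$$
Then $Z(sY)=s^{1-p}Z(Y)$ and $\|h(g)\|\le C(1+\|g\|^r)$. The velocity produced by a gradient $g$ at the state $Y_*$ is
$$W(g)=DZ(Y_*)h(g)=-q_0^{-p}\big(g+p\,q(g)/q_0\big),\qquad W(-\mathbf 1)=(1-p)x_*.$$
Since $r>1$, there are $u_*\ge2$ and $c_0>0$ such that
$$-W_1(g)\ge c_0(1+\|g\|^r)\quad\text{whenever }g_1\le-u_*+\tfrac12,\ \ |g_2|\le\tfrac32.\tag{6}$$

**Coordinates.** Let $y(x)=x_1-x_2$ and $t(x)=x_2+A_0\,y(x)$. We choose $A_0$ so that
$$t(W(-u,-1))>0\qquad\text{for all }u\in[1,u_*].$$
In the diagonal case $W_2(-u,-1)=(1-p)q_0^{-p}$, so $A_0=0$ works. In the scalar case $y(W(-u,-1))=q_0^{-p}(u-1)$, and $W_2(-u,-1)$ is positive near $u=1$, so a large $A_0$ works. Let $e_y$ be the vector with $t(e_y)=0$ and $y(e_y)=1$.

**A reference path.** Take a smooth $u:\mathbb R\to[1,u_*]$ that equals $1$ outside $(0,5)$ and equals $u_*$ on $[1,4]$. Put
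$$\gamma(\tau)=-(u(\tau),1),\qquad\zeta(\tau)=\int_0^\tau W(\gamma(\tau'))\,d\tau'.$$
The map $\tau\mapsto t(\zeta(\tau))$ is a diffeomorphism of $\mathbb R$. Define $T=T(x)$ by $t(\zeta(T))=t(x)$, and set
$$\Psi(x)=\int_0^{T}\langle\gamma+\mathbf 1,\zeta'\rangle\,d\tau+\langle\gamma(T)+\mathbf 1,e_y\rangle\,\sin y(x-\zeta(T)).$$
The function $\Psi$ and all its derivatives are bounded. It vanishes for $T\le0$ and is constant for $T\ge5$. Differentiating at $\zeta(\tau)$ in the independent directions $\zeta'(\tau)$ and $e_y$ gives $-\mathbf 1+\nabla\Psi(\zeta(\tau))=\gamma(\tau)$. Therefore
$$\zeta'=W(-\mathbf 1+\nabla\Psi(\zeta)).\tag{7}$$

**The barrier.** By (6), $\zeta_1$ is strictly decreasing on $[1,4]$. Let $l=\zeta_1(5/2)$ and $w_0=\min\{1,(l-\zeta_1(11/4))/2\}$. Let $\theta$ be smooth and non-decreasing, with $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$. For $0<w\le w_0$ and $E\ge0$, define
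$$\chi(x)=\theta(T-3)+[\theta(T-1)-\theta(T-3)]\,\theta\Big(\frac{l-x_1}{w}\Big),\qquad\Phi=\Psi+E\chi.$$
Then $0\le\chi\le1$, and $\chi$ has a simple form on three open sets:

- $\chi=0$ on $\{T<1\}\cup\{T<3,\ x_1>l\}$, which contains $\zeta([-1,9/4])$.
- $\chi=\theta((l-x_1)/w)$ on $\{2<T<3\}$, which contains $\zeta([9/4,11/4])$.
- $\chi=1$ on $\{T>4\}\cup\{T>2,\ x_1<l-w_0\}$, which contains $\zeta([11/4,7])$.

By compactness there is $d_0>0$, independent of $w$ and $E$, such that the following hold whenever $\tau\in[-1,7]$ and $\|\xi-\zeta(\tau)\|\le d_0$.

- **(a)** $\|-\mathbf 1+\nabla\Psi(\xi)-\gamma(\tau)\|\le1/2$.
- **(b)** $\nabla\chi(\xi)$ is a non-positive multiple of $(1,0)$. It vanishes unless $\tau\in[2,3]$ and $\xi_1\in[l-w,l]$.
- **(c)** $T(\xi)<0$ if $\tau=-1$, and $T(\xi)>5$ if $\tau=7$.

**Lemma 1.** *There are $w,a,\sigma_0,C_0>0$ such that the following holds for all $E\ge0$ and $0<\sigma\le\sigma_0$. Let*
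$$f_*(x)=-\langle\mathbf 1,x\rangle+\sigma\,\Phi\big((x-x_*)/\sigma\big).$$
*Every solution of*
$$Y'(s)=h\big(\nabla f_*(Z(Y(s)))\big)\tag{8}$$
*with $\|Y(1/2)-Y_*/2\|\le a\sigma$ exists for all $s\ge1/2$ and satisfies $\|Y(s)-sY_*\|\le C_0\sigma$. Along it, both components of $\nabla f_*$ are at most $-1/2$.*

**Proof.** All constants in this proof are independent of $E$. We take $a\le1$ and put $\xi=(Z(Y)-x_*)/\sigma$.

Outside the slab $\{0\le T(\xi)\le5\}$, equation (8) reads $Y'=Y_*$, so $Y-sY_*$ is constant. Along such a line, if $Y-sY_*=\mathcal O(\sigma)$ and $s\ge1/2$, then
$$\tfrac{d}{ds}Z(Y)=s^{-p}\big((1-p)x_*+\mathcal O(\sigma)\big).$$
Hence $t(Z(Y))$ increases for small $\sigma$. The line through $Y(1/2)$ has $\xi=\zeta(-1)+\mathcal O(a+\sigma)$ at $s=1-\sigma$. By (c), for small $a$ and $\sigma$ it stays before the slab until that time, so it is the solution up to then.

Now write $s=1+\sigma\tau$ and $g=-\mathbf 1+\nabla\Phi(\xi)$. Consider the maximal interval starting at $\tau=-1$, within $[-1,7]$, on which
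$$\|\xi-\zeta(\tau)\|\le d_0,\qquad\|Y-Y_*\|\le C_1\sigma,$$
where $C_1$ is fixed below. On this interval,
$$\frac{d\xi}{d\tau}=DZ(Y)h(g)=W(g)+\mathcal O\big(C_1\sigma(1+\|g\|^r)\big).\tag{9}$$
By (a) and (b), both components of $g$ are at most $-1/2$. For $\tau\in[2,3]$, the vector $g$ also satisfies the conditions in (6). Thus, once $\sigma$ is small in terms of $C_1$,
$$-\frac{d\xi_1}{d\tau}\ge\frac{c_0}{2}(1+\|g\|^r)\qquad(\tau\in[2,3]).$$
Let $I$ be the set of times at which $\nabla\chi(\xi)\ne0$. By (b), $I\subset[2,3]$, and during $I$ the monotone coordinate $\xi_1$ lies in an interval of length $w$. Consequently
$$\int_I(1+\|g\|^r)\,d\tau\le2w/c_0,\tag{10}$$
whatever the height $E$.

Off $I$ we have $\|g\|\le u_*+2$. Integrating (8) therefore gives $\|Y-Y_*\|\le C_2\sigma$ with $C_2$ independent of $C_1$. We fix $C_1=2C_2$.

By (9) and (10), $\xi$ solves (7) up to an additive error whose integral is $\mathcal O(w+\sigma)$. Gronwall's inequality gives $\|\xi-\zeta\|\le C(a+w+\sigma)$. Choose $a,w,\sigma_0$ so that this is at most $d_0/2$. Both defining inequalities then hold strictly, so the interval reaches $\tau=7$.

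By (c), the solution is now past the slab. It continues along a line with $t$ increasing and never returns. The claim follows with $C_0=C_1+7\|Y_*\|$. □

### A.2. Radial derivatives of definable functions

We use three standard facts [16]. Definable subsets of $\mathbb R$ are finite unions of points and intervals. A definable function on a half-line is eventually $C^1$ and monotone, with a definable derivative. A definable family of non-empty sets has a definable selection. The next proof is a curve-selection argument of the kind used for Łojasiewicz inequalities [17].

**Lemma 2.** *Let $f$ be $C^1$, definable and bounded below, and let $\mu>0$. There is a bounded non-increasing function $\psi\ge0$ with $\int_1^\infty\psi(t)\,dt/t<\infty$ such that*
$$-\langle\nabla f(x),x\rangle\le\mu\|\nabla f(x)\|\,\|x\|+\psi(\|x\|)\qquad\text{for all }x.$$

**Proof.** The function
$$\psi_0(t)=\max_{\|x\|=t}\big(-\langle\nabla f(x),x\rangle-\mu t\|\nabla f(x)\|\big)_+$$
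is definable and locally bounded. It is eventually zero or eventually positive.

In the second case, select definable maximizers $t\,n(t)$ with $\|n(t)\|=1$. Each coordinate of $n$ is bounded and eventually monotone, so $n'$ is integrable near infinity. Each $t\,n_j'(t)$ is eventually monotone, and integrability forces its limit to be zero. So $\|tn'(t)\|\le\mu$ for large $t$, and
$$\frac{d}{dt}f(tn(t))=\langle\nabla f,n\rangle+\langle\nabla f,tn'\rangle\le\langle\nabla f,n\rangle+\mu\|\nabla f\|=-\frac{\psi_0(t)}t.$$
Since $f$ is bounded below, $\int^\infty\psi_0(t)\,dt/t<\infty$. Being eventually monotone, $\psi_0$ is therefore eventually non-increasing.

In both cases, $\psi(t)=\sup_{t'\ge t}\psi_0(t')$ has the required properties. □

## Appendix B. Proofs of the main results

### B.1. Proof of Theorem 1

We use the notation of Appendix A.1. The constants are chosen in the order $\sigma,\Lambda,M,E,\kappa$. We first construct a $C^\infty$ example.

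**Step 1: the function.** Let $\Lambda=\max\{4,2C_0/a\}$, $\rho_j=\Lambda^{(1-p)j}$, $t_*=t(x_*)$ and $\varphi(b)=\int_0^b\theta$. With $t=t(x)$ and $y=y(x)$, define
$$f(x)=C_f-\langle\mathbf 1,x\rangle+\sum_{j\ge0}\sigma\rho_j\,\Phi\Big(\frac{x-\rho_jx_*}{\sigma\rho_j}\Big)+M\big[\varphi(y-t-1)+\varphi(-y-t-1)\big].$$
The $j$th summand is zero before the slab
$$\rho_jt_*\le t\le\rho_j\big(t_*+\sigma\,t(\zeta(5))\big)$$
and constant after it. For small $\sigma$ these slabs are disjoint. Hence $f$ is smooth, with bounded derivatives of every positive order. The last bracket vanishes when $|y|\le t+1$.

Define
$$U_0=\{|y|<t+1,\ t<t_*\},\qquad U=\{|y|<t,\ \ 2^{-3(1-p)/2}t_*<t<\rho_1t_*\},$$
$$\mathcal K=\{Y:\|Y-sY_*\|\le C_0\sigma\text{ for some }s\in[1/2,\Lambda/2]\}.$$
Fix $\sigma\le\sigma_0$ so small that $a\sigma\le q_0/4$, that $\mathcal K$ lies in $\{v>0\}$ with $Z(\mathcal K)\subset U$, and that
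$$\nabla f=-\mathbf 1\ \text{ on }U_0,\qquad\nabla f(\rho_jx)=\nabla f_*(x)\quad(x\in U,\ j\ge0).\tag{11}$$
This is possible because $\Lambda\ge4$ and $Z(Y)=s^{1-p}(x_*+\mathcal O(\sigma))$ on $\mathcal K$. None of these conditions involves $M$ or $E$.

Next we make $f$ coercive. If $\rho_jt_*\le t<\rho_{j+1}t_*$ with $j\ge1$, then slab $j-1$ has been passed. The sum in $f$ is then at least
$$\sigma E\rho_{j-1}-\sigma\|\Psi\|_\infty\sum_{i\le j}\rho_i\ \ge\ \Big(\frac{\sigma E}{\rho_1^2t_*}-C\Big)t.$$
For $t<\rho_1t_*$ the sum is bounded below. The last bracket is at least $|y|-t-2$. Choose $M$ so large that $M(|y|+|t|)\ge\|x\|+|\langle\mathbf 1,x\rangle|$. Then choose $E$ so large that the sum is at least $2Mt_+$ minus a constant. For a suitable $C_f$ we obtain $f\ge1+\|x\|$.

**Step 2: comparison with a continuous path.** Let $Y(s)=(m(s),v(s))$ interpolate $Y(s_k)=(m^k,v^k)$ linearly, so that $Y'=h(g^k)$ on $(s_{k-1},s_k)$. Write $\langle s\rangle=\max\{1,s\}$ and $c_1=q_0/(2\Lambda)$, and take $\kappa\le1/2$. Below, $\omega$ denotes quantities that tend to zero with $\kappa$, uniformly over all admissible runs.

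Suppose that both components of $v(s)$ are at least $c_1s$ on $[0,\bar s]$. We claim that
$$\|x^k-Z(Y(s))\|\le\omega\langle s\rangle^{1-p}\qquad(s\in[s_{k-1},s_k],\ s\le\bar s),\tag{12}$$
where $Z(Y(0))=0$.

The gradients are bounded, so $\|\frac d{ds}Z(Y)\|\le Cs^{-p}$ on $(0,\bar s]$. It follows that
$$\|Z(Y(s))-Z(Y(s'))\|\le C|s-s'|^{1-p}.$$
Condition (3) gives $\lambda_i\le2\kappa\langle s_{i-1}\rangle\le2\kappa\langle s\rangle$ for $i\le k$. For $1\le i<k$, we also have
$$\|z^{i+1}-Z(Y(s_i))\|\le\|x^1\|+Cs_i^{1-p}\min\{1,(\delta_1^p+\delta_2)s_i^{-p}\}\le\omega\langle s\rangle^{1-p}.$$
So $\|z^k-Z(Y(s))\|$ and all increments $\|z^{i+1}-z^i\|$ with $i<k$ are at most $\omega\langle s\rangle^{1-p}$. Identity (2) and $\beta\le\bar\beta$ give (12).

**Step 3: the initial phase.** We have $x^1\in U_0$ for small $\kappa$. If $x^1,\dots,x^k\in U_0$, then (11) gives $Y(s)=s(Y_*+\mathcal O(\kappa))$ for $s\le s_k$. If also $s_k\le1/2$, then (12) places $x^{k+1}$ within $\omega$ of $s_k^{1-p}x_*$, and hence in $U_0$.

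By induction, the case $j=0$ of the following statement holds for small $\kappa$:
$$\|Y(\Lambda^j/2)-\Lambda^jY_*/2\|\le a\sigma\Lambda^j,\qquad v(s)\ge c_1s\,\mathbf 1\ \text{ on }[0,\Lambda^j/2].\tag{13}$$

**Step 4: induction over scales.** Assume (13) for some $j$. Then $v(\Lambda^j/2)\ge(q_0\Lambda^j/4)\mathbf 1$. Since $v$ is non-decreasing, its lower bound in (13) extends to $[0,\Lambda^{j+1}/2]$. Thus (12) applies on that interval.

Put $\widetilde Y(s)=\Lambda^{-j}Y(\Lambda^js)$ for $s\in[1/2,\Lambda/2]$. Let $\widehat Y$ solve (8) with $\widehat Y(1/2)=\widetilde Y(1/2)$. By Lemma 1, $\widehat Y$ stays in $\mathcal K$.

Fix a compact neighborhood of $\mathcal K$ in $\{v>0\}$ whose image under $Z$ lies in $U$. The right side of (8) is Lipschitz there. While $\widetilde Y$ remains in this neighborhood, (3), (11) and (12) show that it solves (8) up to an error of size $\omega$. Gronwall's inequality gives $\|\widetilde Y-\widehat Y\|\le\omega$ on the whole interval, uniformly in $j$. For small $\kappa$,
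$$\|\widetilde Y(\Lambda/2)-\Lambda Y_*/2\|\le C_0\sigma+\omega\le\Lambda a\sigma.$$
This proves (13) for $j+1$.

For each iterate used in this period, $x^k/\rho_j$ is within $\omega$ of a point of $Z(\widehat Y)$, and so lies in $U$. By Lemma 1 and (11), both partial derivatives of $f$ at $x^k$ are at most $-1/3$. Also $\|x^k\|\ge c\rho_j$. Taking the period that contains $s_k$ gives $f(x^k)\ge c\,s_k^{1-p}$ when $s_k\ge1/2$. When $s_k<1/2$, we have $f(x^k)\ge1$ and $\nabla f(x^k)=-\mathbf 1$.

**Step 5: analyticity.** Decrease $\kappa$ so that $\kappa\le1/6$. Convolve $f$ with a centered Gaussian so narrow that the gradient changes by at most $\kappa/2$ and the value by at most $1/2$. The new function is real-analytic and has bounded derivatives. It is at least $1+\|x\|$ by Jensen's inequality.

A run on the new function with gradient errors at most $\kappa/2$ is a run on $f$ with errors at most $\kappa$. Replacing $\kappa$ by $\kappa/2$ proves (4). □

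### B.2. Proof of Corollary 1

Let $f_B(x)=Bf(x/B)$ and $N=B^{1/(1-p)}$. For large $B$, the function $f_B$ is $L$-smooth. A run on $f_B$ is $B$ times the run on $f$ with parameters $\lambda_k/N$, $\delta_1/N$, $\delta_2/N^p$ and $x^1/B$.

For large $B$ the last three are admissible in Theorem 1. The condition on the weights becomes $\lambda_k\le\kappa\max\{N,s_k\}$.

- For AdaGrad-DA it holds once $H^2\le\kappa N$.
- For MADGRAD, $s_k\ge\frac23\alpha k^{3/2}$ gives $\lambda_k\le\kappa s_k$ when $k\ge2/\kappa$. For smaller $k$, the condition holds once $H\sqrt{2/\kappa}\le\kappa N$.

Finally, $f_B(x^k)\ge Bc\,(s_k/N)^{1-p}=c\,s_k^{1-p}$, and the gradient bounds are unchanged by the dilation. □

### B.3. Proof of Theorem 2

Here $x^k=z^k$. Put $\pi_j=\lambda_k/b_j^k$. By (1),
$$x^{k+1}-x^k=-\pi g^k+e^k,\qquad e^k=\frac{m^{k-1}(b^k-b^{k-1})}{b^kb^{k-1}}.$$
Concavity of $v\mapsto v^p$ gives $b^k-b^{k-1}\le p\lambda_kq(g^k)(\delta_1+v^{k-1})^{p-1}$.

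In the diagonal case, $|m_j^{k-1}|\le v_j^{k-1}$, so $|e^k_j|\le p\pi_j|g_j^k|$. In the scalar case, $\|m^{k-1}\|\le v_1^{k-1}$, so $\|e^k\|\le p\pi_1\|g^k\|$. In both cases smoothness yields
$$f(x^{k+1})-f(x^k)\le-\Big(1-p-\frac{2L\lambda_k}{\delta_1^p}\Big)\sum_j\pi_j(g_j^k)^2\le-\frac{1-p}2\sum_j\pi_j(g_j^k)^2.$$
So the loss is non-increasing, and $\|g^k\|^2\le2L(f(x^1)-\inf f)$. This bound gives $\pi_j\ge c\,\eta_k$. Summing over $k$ finishes the proof. □

### B.4. Proof of Theorem 3

Translate so that $x^1=0$, which preserves the assumptions. Write
$$R_k=1+s_k,\qquad\bar g^k=\nabla f(z^k),\qquad D_k=\|x^k-z^k\|,\qquad Q=G^r+\epsilon.$$
Note that $R_{k-1}\le R_k\le(1+A)R_{k-1}$.

**Step 1: size of the denominator.** Let $\mathcal G_k\in\mathcal F^k$ be the event that $v_j^{k-1}\ge\nu s_{k-1}/4$ for all $j$. Since $e^{-u}\le1-u/2$ on $[0,1]$, Assumption 3 gives
$$\mathbb E\big[e^{-\lambda_kq_j(g^k)/(AQ)}\mid\mathcal F^k\big]\le e^{-\lambda_k\nu/(2AQ)}.$$
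Iterating and applying Markov's inequality gives $\mathbb P(\mathcal G_k^c)\le Ce^{-cR_k}$.

On every outcome, $\delta_1^p\le b_j^k\le CR_k^p$, $\|z^k\|\le CR_k$ and $\|z^{k+1}-z^k\|\le C\lambda_kR_k$. On $\mathcal G_k$, we have the sharper bounds
$$b_j^{k-1}\ge cR_k^p,\quad0\le b_j^k-b_j^{k-1}\le C\lambda_kR_k^{p-1},\quad\|z^k\|\le CR_k^{1-p},\quad\|z^{k+1}-z^k\|\le C\eta_k.\tag{14}$$
Hence $\mathbb E\|z^{k+1}-z^k\|^2\le C\eta_k^2$. By (2) and the Cauchy–Schwarz inequality,
$$\sum_{k\le K}\mathbb ED_k^2\le C\sum_{k\le K}\eta_k^2.\tag{15}$$

**Step 2: two drift inequalities.** Work on $\mathcal G_k$, and put $a_k=R_k^{p-1}\|z^k\|$. In (1), replacing $\lambda_kg^k/b^k$ by $\lambda_kg^k/b^{k-1}$ costs at most $C\lambda_k^2R_k^{-1-p}\le C\eta_k^2$. Also $\|\mathbb E[g^k\mid\mathcal F^k]-\bar g^k\|\le LD_k$. Smoothness and (14) give
$$\mathbb E[f(z^{k+1})\mid\mathcal F^k]\le f(z^k)-c_1\eta_k\|\bar g^k\|^2+C_1\eta_k\|\bar g^k\|a_k+C(\eta_kD_k+\eta_k^2).\tag{16}$$

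Next define the usual DA potential
$$V_k=\sum_j\frac{(m_j^{k-1})^2}{b_j^{k-1}}=\sum_jb_j^{k-1}(z_j^k)^2.$$
Since $b^k\ge b^{k-1}$, on every outcome
$$V_{k+1}\le V_k-2\lambda_k\langle g^k,z^k\rangle+\lambda_k^2\sum_j(g_j^k)^2/b_j^{k-1}.\tag{17}$$
Using $1/R_k-1/R_{k-1}\le-\lambda_k/R_k^2$ and (14), we obtain on $\mathcal G_k$
$$\mathbb E\Big[\frac{V_{k+1}}{R_k}\,\Big|\,\mathcal F^k\Big]\le\frac{V_k}{R_{k-1}}-c_2\eta_ka_k^2-\frac{2\lambda_k}{R_k}\langle\bar g^k,z^k\rangle+C(\eta_kD_k+\eta_k^2).\tag{18}$$

**Step 3: use of definability.** Set $M=4C_1^2/(c_1c_2)$. Apply Lemma 2 with $\mu=C_1/(2M)$, and let $\vartheta=(1-p)/4$. Distinguishing $\|z^k\|\ge R_k^\vartheta$ from $\|z^k\|<R_k^\vartheta$ gives
$$-\langle\bar g^k,z^k\rangle\le\mu\|\bar g^k\|\|z^k\|+\psi(R_k^\vartheta)+R_k^\vartheta\|\bar g^k\|.$$
Define
$$P_k=f(z^k)-f^*+MV_k/R_{k-1}\ge0,$$
and add $M$ times (18) to (16). Young's inequality bounds the two cross terms:
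$$2C_1\eta_k\|\bar g^k\|a_k\le\tfrac{c_1}2\eta_k\|\bar g^k\|^2+\tfrac{c_2M}2\eta_ka_k^2,$$
$$2M\lambda_kR_k^{\vartheta-1}\|\bar g^k\|\le\tfrac{c_1}4\eta_k\|\bar g^k\|^2+C\lambda_kR_k^{-1-(1-p)/2}.$$
Therefore, on $\mathcal G_k$,
$$\mathbb E[P_{k+1}\mid\mathcal F^k]\le P_k-\tfrac{c_1}4\eta_k\|\bar g^k\|^2+C(D_k^2+\eta_k^2)+C\lambda_kF(R_k),\tag{19}$$
where $F(R)=\psi(R^\vartheta)/R+R^{-1-(1-p)/2}$. The function $F$ is non-increasing, so Lemma 2 gives
$$\sum_k\lambda_kF(R_k)\le\int_1^\infty F(R)\,dR<\infty.$$

**Step 4: summation.** Off $\mathcal G_k$, the general bounds of Step 1 and (17) give
$$P_{k+1}-P_k+\tfrac{c_1}4\eta_k\|\bar g^k\|^2\le C\lambda_kR_k.$$
The total expected contribution of these events is at most $C\sum_k\lambda_kR_ke^{-cR_k}\le C$. Summing (19) and using (15) yields
$$\sum_{k\le K}\eta_k\,\mathbb E\|\bar g^k\|^2\le C\Big(1+\sum_{k\le K}\eta_k^2\Big).\tag{20}$$
Finally, $\|\nabla f(x^k)\|^2\le2\|\bar g^k\|^2+2L^2D_k^2$ and $\eta_k\le A$. Together with (15), this proves (5). □

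### B.5. Proof of Theorem 4

By (15) and (20), almost surely $D_k\to0$ and $\sum_k\eta_k\|\bar g^k\|^2<\infty$. Since $\sum_k\eta_k=\infty$, we get $\liminf\|\bar g^k\|=0$.

By (14),
$$\|\bar g^{k+1}-\bar g^k\|\le C\eta_k+\varepsilon_k,$$
where $\varepsilon_k$ equals $L\|z^{k+1}-z^k\|$ off $\mathcal G_k$ and zero on it. Step 1 of Appendix B.4 gives $\sum_k\mathbb E\varepsilon_k<\infty$, so $\sum_k\varepsilon_k<\infty$ a.s.

We finish with the standard crossing argument [18]. Suppose that $\limsup\|\bar g^k\|>2u>0$. Then there are infinitely many disjoint intervals $[i,j)$ with $\|\bar g^i\|\ge2u$, $\|\bar g^j\|<u$, and $\|\bar g^k\|\ge u$ throughout $[i,j)$. Every sufficiently late interval has $\sum_{i\le k<j}\eta_k\ge u/(2C)$. It therefore contributes at least $u^3/(2C)$ to $\sum_k\eta_k\|\bar g^k\|^2$, which is a contradiction.

Hence $\bar g^k\to0$, and so $\nabla f(x^k)\to0$ a.s. Convergence in expectation follows by dominated convergence. □
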